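# A Converse to Acceleration with Rank-One Updates for Black-Box Solvers

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Let a solver for $Ax=b$ ($A$ is real, $n\times n$ and nonsingular) use only products with $d$ matrices, such as $A$, its transpose and some preconditioners, all presented in an unknown orthonormal basis. Suppose that $S$ arbitrary precomputed bits let it reach the relative residual $\varepsilon$ in $T$ products. We show that some fixed linear iteration $H$, with $T$ products and no data about the basis, then leaves only $O(T\sqrt S+T^2\log(2nd))$ singular values of $I-AH$ above $50\sqrt n\,\varepsilon$. Conversely, $q$ large singular values can be removed by rank-one updates that store $q^2$ numbers and no vectors. This roughly doubles the number of products and costs a factor $3n^2\kappa$ in accuracy, where $\kappa$ is the condition number. When only products with $A$ are used, the two results determine the least storage for every $A$, up to factors polynomial in $T$ and $\log(2n\kappa)$ and a logarithmic factor in the number of products.

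## 1. FORMULATION OF THE SCHEME AND THE PROBLEM

This note compares rank-one updates with all other ways of using stored data to speed up a black-box solver for linear equations.

Let $A$ be a real nonsingular $n\times n$ matrix and $H$ an approximation to its inverse. Put

$$E=I-AH,\qquad F=I-HA,\qquad Y=EA=AF. \tag{1.1}$$

We write $|\cdot|$ for the Euclidean and spectral norms, $^*$ for the transpose, and $\kappa=|A||A^{-1}|$. Singular values $\sigma_j$ are in decreasing order, with $\sigma_j=0$ for $j>n$. The letter $C$ denotes absolute constants.

Eirola and Nevanlinna [10] accelerate the iteration $x_{k+1}=x_k+H(b-Ax_k)$ by rank-one updates of $H$. Each update removes one singular value of $E$ and adds two vectors to the storage. Barring breakdown, few steps suffice when $E$ is close enough to a matrix of low rank [10, Corollary 2.1]. We ask whether any other use of storage can do essentially better, and how much storage is needed.

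Their update belongs to the family

$$H_+=H+\frac{F\varphi\,\psi^*E}{\psi^*Y\varphi}, \tag{1.2}$$

with $\varphi=Hr$ for the current residual $r$, and $\psi=Y\varphi$. Its effect on $Y$ is Wedderburn's rank reduction [5]. Successive updates, with their vectors collected as the columns of $\Phi$ and $\Psi$, therefore add up to

$$\tilde H=H+F\Phi M\Psi^*E,\qquad M=(\Psi^*Y\Phi)^{-1}, \tag{1.3}$$

and

$$I-A\tilde H=\tilde YA^{-1},\qquad \tilde Y=Y-Y\Phi M\Psi^*Y. \tag{1.4}$$

The outer factors $F$ and $E$ in (1.3) can be applied whenever $A$ and $H$ can. Hence, if the columns of $\Phi$ and $\Psi$ are coordinate vectors, only the small matrix $M$ and two lists of indices have to be kept. The scheme for $x=\tilde Hb$ is:

1. Set $x'=Hb$ and $r=b-Ax'$.
2. Set $y=\Phi M\Psi^*r$.
3. Set $x=x'+y-HAy$.

We next specify its competitors. Fix any nonzero real $n\times n$ matrices $B_1=A,B_2,\dots,B_d$. They may include $A^*$, preconditioners and smoothers, and they need not commute.

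A *routine of length $T$* consists of indices $i_1,\dots,i_T$ and real constants $c_{ts}$. It defines a matrix $H$ by

$$y_0=b,\qquad v_t=\sum_{s=0}^{t-1}c_{ts}y_s,\qquad y_t=B_{i_t}v_t,\qquad Hb=v_{T+1}. \tag{1.5}$$

Thus a routine is a fixed linear iteration without inner products. For $d=1$ the resulting matrices $E$ are exactly the $p(A)$ with $\deg p\le T+1$ and $p(0)=1$.

A *solver with parameters $(S,N,T,\varepsilon)$* knows the $B_i$, but works with black boxes $v\mapsto Q^*B_iQv$, where $Q$ is an unknown orthogonal matrix. It proceeds as follows:

1. It receives a string of $S$ bits, which may be any function of $Q$.
2. It makes $N$ preparatory products and keeps all the results.
3. It receives $b$, makes $T$ further products, and returns $x$.

Its choices may be arbitrary measurable functions of what it has seen, evaluated in exact arithmetic. Both the choices and the string may depend on a random source independent of $Q$ and $b$. For every $Q$ and $b$ we require

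$$|b-Q^*AQx|\le\varepsilon|b| \tag{1.6}$$

with probability at least $1/2$. The solver is *$\theta$-stable* if, with this probability, (1.6) holds whatever errors of length at most $\theta|B_i||v|$ are added to the products in stage 3.

This covers methods that use the matrices only through products and whose guarantees do not depend on the orthonormal coordinates. Examples are GMRES, the method of [10], deflation and recycling. The string may describe a preconditioner of any kind, computed from the matrix entries at any cost. Guarantees that rely on structure in particular coordinates, such as sparsity, are covered only insofar as that structure has been built into the $B_i$.

The main result, Theorem 2.2, holds for every choice of the $B_i$. It says that a solver can exist only if some routine of the same length has an error matrix that is small apart from a term of rank $O(T\sqrt S+TN+T^2\log(2nd))$. Theorem 2.1 shows that the scheme above removes such a term. Together they lose a factor polynomial in $n$ and $\kappa$ in the tolerance.

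For solvers without stored data, worst-case lower bounds in terms of $\kappa$ are given in [15], [2] and [8]; see also [3]. Memory lower bounds for nonsmooth convex minimization appear in [13]. We know of no published bound that allows arbitrary stored data and applies to each matrix separately. Step 1 of our main proof is a standard device in the study of algorithms with advice, see [6]. Step 2 is a variant of the reduction to block Krylov methods in [4]. Theorem 2.1 is an application of skeleton approximation [12], with a choice of submatrix as in [16]. Low-rank preconditioners without a stored basis are developed in [1].

## 2. MAIN PROPERTIES

We begin with what the scheme achieves.

THEOREM 2.1. *Let $\delta>0$ and $\sigma_{q+1}(E)\le\delta$. Then one can choose at most $q$ coordinate vectors for each of $\Phi$ and $\Psi$, and round the entries of $M$, so that:*

(a) $|I-A\tilde H|\le 3n^2\kappa\delta$.

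(b) *The indices and the rounded entries occupy at most $Cq^2\log(2n+|E|/\delta)$ bits.*

*Proof.* Put $\tau=2n|A|\delta$. Among the square submatrices $Y'$ of $Y$, of all orders $\ell\ge0$, choose one that maximizes $|\det Y'|/\tau^\ell$. The empty determinant is $1$, so $Y'$ is nonsingular. Let $\Psi$ and $\Phi$ select its rows and columns.

Up to sign, a nonzero entry of $\tilde Y$ is a minor of order $\ell+1$ divided by $\det Y'$. Its modulus is therefore at most $\tau$, and (1.4) gives $|I-A\tilde H|\le 2n^2\kappa\delta$. If $\ell=0$, we are done.

Otherwise an entry of $M$ is, up to sign, a minor of order $\ell-1$ divided by $\det Y'$. Its modulus is at most $1/\tau$. Thus

$$\sigma_\ell(Y)\ge\frac1{|M|}\ge\frac\tau\ell>|A|\delta\ge\sigma_{q+1}(Y),$$

and $\ell\le q$. Round the entries of $M$ to multiples of $h=\delta/(|A||E|^2)$. This changes $I-A\tilde H$ by at most $|Y|\,\ell h\,|E|\le n\delta$, which gives (a). The integer multipliers have modulus at most $1+|E|^2/\delta^2$, which gives (b). ∎

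If $H$ is a routine of length $T$, we can apply the theorem to $Q^*AQ$ and $Q^*HQ$ for each $Q$. The unit $h$ does not depend on $Q$. The scheme is then a deterministic solver with $2T+2$ products.

The next result is the converse.

THEOREM 2.2. *There is an absolute constant $C_0$ with the following property. Assume that $B_1,\dots,B_d$ admit a solver with parameters $(S,N,T,\varepsilon)$, where $T\ge1$ and $0<\varepsilon\le1$. Let $q$ be an integer with*

$$C_0T\left(\sqrt S+N+T\log(2nd)\right)\le q\le n. \tag{2.1}$$

*Then:*

(a) *Some routine $H$ of length $T$ satisfies*

$$\sigma_q(I-AH)\le50\,\varepsilon\sqrt{n/q}. \tag{2.2}$$

(b) *If the solver is $\theta$-stable, $0<\theta\le1/20$, this routine can be chosen with $|I-AH|\le3\kappa(3/\theta)^{2T+2}$.*

*Proof.* We use two known facts. First, if $g\in\mathbf R^n$ is standard Gaussian and $\Pi$ is a fixed orthogonal projection of rank $\rho$, then

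$$\Pr\left\{|\Pi g|^2\le\frac{\rho}{200n}|g|^2\right\}\le\left(\frac e{200}\right)^{\rho/2}\le e^{-2\rho}; \tag{2.3}$$

see [7, Lemma 2.2]. Second, $J$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables take at most $(8e\Delta J)^D$ sign patterns in $\{-,0,+\}^J$. This follows from Warren's theorem [17]; see [11].

Put $\delta=50\varepsilon\sqrt{n/q}$. A solver may choose its coefficients after seeing $b$, and these may be arbitrarily large. The following lemma controls all such choices at once.

LEMMA. *Let $E(c)$ be $n\times n$, and let $U(c)$ have $n$ rows and at most $q/2$ columns. Assume their entries are polynomials of degree at most $k\ge1$ in $c\in\mathbf R^D$. For a standard Gaussian $g$, the probability that there exist $c$ and $z$ with*

$$\sigma_q(E(c))>\delta,\qquad |E(c)g-U(c)z|\le\varepsilon|g| \tag{2.4}$$

*is at most $(10^6kn^5)^{D+1}e^{-q}$.*

*Proof.* With one more real variable $\lambda$, define

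$$\Gamma(c,\lambda)=E^*\left(\delta^2I+EE^*+\lambda^2UU^*\right)^{-1}E .$$

Then $0\le\Gamma\le I$ in the semidefinite order. If $\sigma_q(E(c))>\delta$, then $\Gamma(c,0)$ has at least $q$ eigenvalues above $1/2$. The difference $\Gamma(c,\lambda)-\Gamma(c,0)$ has rank at most $q/2$. For such $c$ we therefore have

$$\Gamma(c,\lambda)\ge\tfrac12\Pi \tag{2.5}$$

for some orthogonal projection $\Pi=\Pi(c,\lambda)$ of rank $\rho=\lceil q/2\rceil$.

The number $g^*\Gamma g$ is the least value of $|a|^2$ subject to $[\delta I,\ E,\ \lambda U]\,a=Eg$. Hence

$$g^*\Gamma g\le\frac{|Eg-Uz|^2}{\delta^2}+\frac{|z|^2}{\lambda^2}.$$

Put $\eta=\varepsilon^2/\delta^2=q/(2500n)$. If (2.4) holds and $g\ne0$, then $g^*\Gamma(c,\lambda)g\le2\eta|g|^2$ for large $\lambda$.

We now approximate the matrices $\Gamma$ by finitely many of them. By Cramer's rule $\Gamma_{ij}=P_{ij}/P$, where $P>0$ and all these polynomials in $(c,\lambda)$ have degree at most $4kn$. Consider the polynomials $P_{ij}-\alpha P$, with $\alpha$ running over the multiples of $\eta/n$ in $[-1,1]$. There are at most $3n^3/\eta\le7500n^4$ of them, so they take at most $(10^6kn^5)^{D+1}$ sign patterns. Two matrices $\Gamma$ with the same pattern differ by at most $\eta/n$ in each entry, and thus by at most $\eta$ in norm.

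For each pattern that occurs with $\sigma_q(E(c))>\delta$, fix one such matrix $\Gamma'$. This choice does not involve $g$. If (2.4) holds, one of these matrices satisfies $g^*\Gamma'g\le3\eta|g|^2$. Its projection in (2.5) then satisfies

$$|\Pi g|^2\le6\eta|g|^2\le\frac{\rho}{200n}|g|^2 .$$

The claim follows from (2.3) and a union bound. ∎

(a): Suppose that $\sigma_q(I-AH)>\delta$ for every routine of length $T$. Set

$$m=\left\lfloor\frac q{8(T+1)^2}\right\rfloor,\qquad w=2N+2m(T+1).$$

For large $C_0$, (2.1) gives

$$m\ge\frac q{16(T+1)^2},\qquad (T+1)w\le\frac q2. \tag{2.6}$$

*Step 1: removing the string.* Let $Q$ be Haar distributed and let $g_1,\dots,g_m$ be standard Gaussian vectors, all independent. Then the vectors $b_j=Q^*g_j$ are independent standard Gaussians, independent of $Q$. Perform stages 1 and 2 once. Perform stage 3 for each $b_j$, starting each time from the state at the end of stage 2.

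Given $Q$ and the random source, the $m$ solves succeed independently with a common probability. The mean of this probability is at least $1/2$. By Jensen's inequality, all solves succeed with probability at least $2^{-m}$. Fix a value of the random source for which this remains true.

There are only $2^S$ strings. Hence one fixed string, used regardless of $Q$, makes all solves succeed with probability at least $2^{-S-m}$. From now on we run this deterministic algorithm.

*Step 2: the form of the output.* Let an observer record each right-hand side, each argument and result of a product, and each output, together with its image under $Q$. At a given moment, let $\mathcal V$ be the span of the recorded vectors and $\mathcal W=Q\mathcal V$ the span of their images.

Conditionally on the record, $Q$ is uniformly distributed among the orthogonal matrices consistent with it. This follows by induction from the invariance of Haar measure, because each new record evaluates $Q$ or $Q^*$ at a vector that the observer already knows. For an argument or output $v$, the record is $Qv$. For the result of a product it is $Q^*(B_iQv)$. For a right-hand side, the observer first draws $g_j$ and then records $Q^*g_j$.

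Consequently, if an argument or output $v$ is not in $\mathcal V$, the component of $Qv$ in $\mathcal W^\perp$ has a uniformly distributed direction. Give this direction an independent $\chi$-distributed length with $\dim\mathcal W^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal W$. The resulting vector $f$ is standard Gaussian conditionally on the past, and

$$\mathcal W+\operatorname{span}\{Qv\}=\mathcal W+\operatorname{span}\{f\}.$$

If $v\in\mathcal V$, let $f$ be an independent standard Gaussian vector. In both cases $f$ gives no information on $Q$ beyond $Qv$, and we include it in the past from then on.

Condition on everything that precedes the $j$th solve, and let $\mathcal W_0$ be the space $\mathcal W$ at that time. The solve produces $g=g_j$, followed by vectors $f_1,\dots,f_{T+1}$ for its $T$ arguments and its output. Each is standard Gaussian given its predecessors, so they are independent. Hence

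$$\mathcal W'=\mathcal W_0+\operatorname{span}\{f_1,\dots,f_{T+1}\}$$

is independent of $g$. Its dimension is at most $w$.

Let $v_t$ and $y_t$ be the images under $Q$ of the $t$th argument and result, and let $v_{T+1}=Qx$. By induction on $t$,

$$y_0=g,\qquad v_t=\sum_{s=0}^{t-1}c_{ts}y_s+z_t,\qquad y_t=B_{i_t}v_t, \tag{2.7}$$

with $z_t\in\mathcal W'$ and some random coefficients and indices. Solving this recursion gives

$$v_{T+1}=H(c)g+\sum_{t=1}^{T+1}H_t(c)z_t ,$$

where $H(c)$ is the routine (1.5). For fixed indices, the entries of $H(c)$ and $H_t(c)$ are polynomials of degree at most $T+1$ in the $D=(T+1)(T+2)/2$ coefficients.

Let the columns of $W$ be a basis of $\mathcal W'$, and put

$$E(c)=I-AH(c),\qquad U(c)=[AH_1(c)W,\dots,AH_{T+1}(c)W].$$

By (2.6), $U(c)$ has at most $q/2$ columns. The image of the residual is $g-Av_{T+1}=E(c)g-U(c)z$ for some $z$. Thus success implies (2.4) for one of the $d^T$ index sequences.

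*Step 3: counting.* Apply the lemma conditionally on $\mathcal W'$. Given the past, the $j$th solve succeeds with probability at most

$$d^T\left(10^6(T+1)n^5\right)^{D+1}e^{-q}\le\tfrac12e^{-q/2}. \tag{2.8}$$

Here we used (2.1) with large $C_0$, which also implies $T\le n$. The success of earlier solves is determined by the record, so these bounds multiply. By Step 1,

$$2^{-S-m}\le e^{-mq/2}.$$

Since $q\ge5$, this gives

$$S\ge\frac{mq}2\ge\frac{q^2}{32(T+1)^2},$$

which contradicts (2.1) for large $C_0$.

(b): Scaling the $B_i$ changes neither the hypothesis nor the set of matrices $I-AH$, so let $|B_i|=1$. Suppose that $\sigma_q(I-AH)>\delta$ for all routines satisfying the norm bound in (b).

Step 1 applies to the event of success under all admissible errors. We may therefore choose the errors. Whenever $\operatorname{dist}(B_{i_t}v_t,\mathcal W)\le\theta|v_t|$, replace the result by its orthogonal projection onto $\mathcal V$. Otherwise return it exactly. A replaced result is determined by the record and does not enlarge $\mathcal W$. Step 2 thus remains valid, with $y_t$ in (2.7) denoting the exact product and having coefficient zero if it was replaced.

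We always have $\dim\mathcal W\le w\le n/2$. By (2.3), except with conditional probability $(T+2)e^{-n}$, each of $g,f_1,\dots,f_{T+1}$ has distance at least $\theta$ times its length from the space $\mathcal W$ preceding it. Assume this is so.

Let $Y_s$ be the matrix that maps $b$ to $y_s$ in (1.5). We choose the coefficients in (2.7) successively, maintaining the following property for some $R\ge1$. Every $y$ in the current $\mathcal W$ has a representation

$$y=\sum_s a_sy_s+z,\qquad z\in\mathcal W',\qquad \Big|\sum_sa_sY_s\Big|\le R\frac{|y|}{|g|}. \tag{2.9}$$

The coefficients $c_{ts}$ are taken from such a representation of $v_t$.

For $\mathcal W_0$ we can take $R=1$. Each enlargement of $\mathcal W$ adjoins a vector $\xi$ equal to $g$, $f_t$ or $y_t$. Let $\beta$ be $|g|$, $|f_t|$ or $|v_t|$, respectively. Then $|\xi|\le\beta$ and $\operatorname{dist}(\xi,\mathcal W)\ge\theta\beta$. Moreover, $\xi$ has a representation whose matrix, namely $I$, $0$ or $Y_t$, has norm at most $R\beta/|g|$. If $y=y'+\alpha\xi$ with $y'\in\mathcal W$, then

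$$|\alpha|\beta\le|y|/\theta,\qquad |y'|\le(1+1/\theta)|y|.$$

So (2.9) persists with $3R/\theta$ in place of $R$.

There are at most $2T+2$ enlargements, and success implies $|v_{T+1}|\le2\kappa|g|$. Thus $|H(c)|\le2\kappa(3/\theta)^{2T+2}$, and $H(c)$ satisfies the norm bound in (b). Success again implies (2.4). The conditional probability of success is therefore at most

$$\tfrac12e^{-q/2}+(T+2)e^{-n}\le e^{-q/2},$$

and Step 3 gives the same contradiction. ∎

Part (a) uses the equation only through the form of the residual. If the task is instead to compute $Q^*GQb$ within $\varepsilon|b|$ for a fixed matrix $G$, for example $G=\exp(A)$, the same proof gives (2.2) with $G-H$ in place of $I-AH$.

The two theorems show that the scheme of Section 1 can imitate any solver.

COROLLARY 2.1. *Assume there is a solver as in Theorem 2.2, and let $q$ be the left side of (2.1), rounded up. Then for some routine $H$ of length $T$ the scheme is a deterministic solver with $2T+2$ products and tolerance $150n^{5/2}\kappa\varepsilon$. It stores at most $q^2$ numbers and $2q$ indices. If the given solver is $\theta$-stable, $0<\theta\le1/20$, these occupy at most $CTq^2\log(n\kappa/(\theta\varepsilon))$ bits.*

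*Proof.* Take $H$ from Theorem 2.2 if $q\le n$, and $H=0$ otherwise. Apply Theorem 2.1 with $\delta=50\sqrt n\,\varepsilon$. ∎

If $\varepsilon\le(150n^{5/2}\kappa)^{-2}$, two passes of the scheme restore the tolerance $\varepsilon$ with $4T+5$ products.

When only products with $A$ are used, the storage can be characterized without any stability assumption. This case contains transpose-free methods, with $A$ standing for the preconditioned matrix. Let $S(T)$ be the least number of bits with which a deterministic solver with $N=0$ halves every residual in at most $T$ products. Let $q(T)$ be the least number of singular values of $p(A)$ above $1/2$, over real polynomials with $\deg p\le T+1$ and $p(0)=1$.

THEOREM 2.3. *Let $d=1$ and $L=\log_2(2n\kappa)$. For every nonsingular $A$ and every $T\ge1$:*

(a) $q(CTL)^2\le CT^2L^2\left(S(T)+T^2L^4\right)$.

(b) $S(CTL)\le CTL^4\,q(T)^2$.

*Proof.* (a): Apply the solver $t=\lceil\log_2(100\sqrt n)\rceil$ times, each time to the current residual. With the same string and $t(T+1)$ products, this reaches $\varepsilon=1/(100\sqrt n)$. Use Theorem 2.2(a) with the least admissible $q$. If the left side of (2.1) exceeds $n$, the claim is trivial.

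(b): Scale so that $|A|=1$. Let $p(z)=\sum p_iz^i$ attain $q=q(T)$. Put $k=T+1$ and $\gamma=1/(6\kappa)$. We first show that all coefficients may be assumed to be at most $2\gamma^{-k}$ in modulus.

If they are not, choose $j$ maximizing $|p_j|\gamma^j$. The maximum exceeds $2$, and $|p_i/p_j|\le\gamma^{j-i}$ for all $i$. The polynomial

$$\hat p(z)=\sum_{i\ge j}\frac{p_i}{p_j}z^{i-j}$$

has $\hat p(0)=1$ and coefficients bounded by $\gamma^{-k}$. Since

$$\hat p(A)=\frac1{p_j}A^{-j}p(A)-\sum_{i<j}\frac{p_i}{p_j}A^{i-j},$$

we have

$$\sigma_{q+1}(\hat p(A))\le\frac{(\kappa\gamma)^j}4+\sum_{i\ge1}(\kappa\gamma)^i\le\frac14+\frac15 .$$

So $\hat p$ can replace $p$. In either case $|p(A)|\le2^{CTL}$.

Now $p(A)$ differs from a matrix of norm at most $1/2$ by a matrix of rank at most $q$. Telescoping the difference of their $t$th powers gives $\sigma_{tq+1}(p(A)^t)\le2^{-t}$. Take $t=\lceil\log_2(6n^2\kappa)\rceil\le CL$, and apply Theorem 2.1 to $E=p(A)^t$ with $\delta=2^{-t}$. The scheme halves every residual with at most $CTL$ products and $C(tq)^2\,tTL$ bits. ∎

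In particular, consider a sequence of matrices with $\log\kappa$ polylogarithmic in $n$, and allow a polylogarithmic number of products. Up to polylogarithmic factors and terms, the storage needed is then the square of the least numerical rank of a residual polynomial.

Theorem 2.2 also turns lower bounds for fixed iterations into lower bounds for solvers with subquadratic storage.

COROLLARY 2.2. *Let each $B_i$ be the direct sum of $\mu$ copies of an $n_0\times n_0$ matrix. Assume there is a solver as in Theorem 2.2 for which the left side of (2.1) is at most $\mu$. Then some routine of length $T$ has $|I-AH|\le50\varepsilon\sqrt{n_0}$.*

*Proof.* For every routine, $\sigma_\mu(I-AH)=|I-AH|$. Take $q=\mu$. ∎

For example, let $\kappa>1$ and $j=\lfloor(T+1)/2\rfloor$. Let $\zeta_0,\dots,\zeta_j$ be the extremal points of the Chebyshev polynomial of degree $j$ on $[\kappa^{-2},1]$. Take for $A$ many copies of the diagonal matrix with entries $\pm\sqrt{\zeta_i}$, and allow products with $A$ and $A^*=A$. Chebyshev's extremal property, applied to the even part of the residual polynomial, gives

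$$50\varepsilon\sqrt{T+3}\ge\left(\frac{\kappa-1}{\kappa+1}\right)^{(T+1)/2}.$$

For fixed $T$ and large $n$, this holds whenever $S=o(n^2)$ and $N=o(n)$. Thus, for small $\varepsilon$, the lower bound of order $\kappa\log(1/\varepsilon)$ in [8] survives any preconditioner of $o(n^2)$ bits.

## 3. ON COMPUTING THE UPDATES

The indices in Theorem 2.1 were chosen with full knowledge of $Y$. Random vectors in (1.2) avoid this. The resulting approximation is of generalized Nyström type, see [14]. We include the short argument for the bound that we need.

PROPOSITION 3.1. *Let $1\le q\le\operatorname{rank}E$, and let $\Phi$ and $\Psi$ be independent standard Gaussian $n\times q$ matrices. With probability at least $1/2$, the matrix (1.3) satisfies*

$$|I-A\tilde H|\le Cnq\kappa\,\sigma_{q+1}(E).$$

*Proof.* Let $V$ contain the first $q$ right singular vectors of $Y$. Let the columns of $Z$ be an orthonormal basis of the range of $Y\Phi$, which has dimension $q$ almost surely. Put

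$$P_1=I-Z(\Psi^*Z)^{-1}\Psi^*,\qquad P_2=I-\Phi(V^*\Phi)^{-1}V^*.$$

Then $\tilde Y=P_1Y$. Since $P_1Y\Phi=0$ and $V^*P_2=0$,

$$\tilde Y=P_1YP_2=P_1Y(I-VV^*)P_2 .$$

Hence $|\tilde Y|\le|P_1||P_2||A|\sigma_{q+1}(E)$.

The matrices $\Psi^*Z$ and $V^*\Phi$ are standard Gaussian of order $q$. Each has an inverse of norm at most $C\sqrt q$ with probability at least $7/8$ [9]. Each of $|\Phi|$ and $|\Psi|$ is at most $C\sqrt n$ with probability at least $7/8$. When all four bounds hold, $|P_1||P_2|\le Cnq$, and (1.4) completes the proof. ∎

For a routine of length $T$, forming $\Psi^*Y\Phi$ takes $q(T+2)$ products. Combined with Theorem 2.2, this shows that the string can be replaced by updates learned from products. A solver with parameters $(S,0,T,\varepsilon)$ yields one with no string, $O(T^2\sqrt S+T^3\log(2nd))$ preparatory products, $2T+2$ products per solve, and tolerance $Cn^2\kappa\varepsilon$.

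The results have three limitations. Theorem 2.2 proves that a suitable routine exists, but gives no efficient way to find it. The bounds of Theorem 2.3 differ by powers of $T$, and we do not know the best exponents. Finally, the rounding of the stored entries has been accounted for, but the scheme itself has been analyzed only in exact arithmetic.
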